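\documentclass[3p]{elsarticle}
\usepackage{amsthm,amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\R{\mathbb{R}}
\newcommand\Cx{\mathbb{C}}
\newcommand\Z{\mathbb{Z}}
\newcommand\A{\mathcal{A}}
\newcommand\Dc{\mathcal{D}}
\newcommand\eps{\varepsilon}
\newcommand\ii{\mathrm{i}}
\newcommand\one{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Speed of attraction and criteria for existence of equilibria in compact attractors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A compact globally weakly attractive set of a flow on $\R^n$ contains an equilibrium. We study when the same is true for a compact invariant set $\A$ of a system on a normed linear space whose transition maps are continuous, but need not be compact, condensing or differentiable. The criteria involve the time $T(\delta)$ after which trajectories have halved their distance to $\A$, uniformly over scales from $\delta$ up to the size of $\A$. If $\A$ has finite covering dimension and $T$ is bounded, then $\A$ contains an equilibrium for every constant disturbance and a response of the same period for every periodic one. For Lipschitz systems and sets of finite fractal dimension, $T(\delta)=o(\log(1/\delta))$ is enough. This threshold is sharp: we construct a globally Lipschitz differential equation on a Hilbert space which has an exponential attractor in a five-dimensional subspace and has no equilibrium.
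\end{abstract}

\end{frontmatter}

\section{Introduction}

When a system is stable only with respect to a set, one would still like to know that this set contains an operating point. In finite dimensions this is automatic. By a theorem of Bhatia, Lazer and Szeg\H{o} \cite{BLS66}, a compact subset of $\R^n$ which every trajectory of a flow approaches arbitrarily closely contains an equilibrium. Such global weak attractors also lie in compact globally asymptotically stable sets \cite{Bha66,BhS02}.

Mironchenko \cite{Mir17} found an infinite-dimensional counterpart of the second fact. For robustly forward complete systems, practical uniform global asymptotic stability is equivalent to the existence of a bounded set which is weakly attractive \emph{with uniform hitting times}. Here we look for a counterpart of the first fact. Since Brouwer's theorem fails for bounded convex sets in infinite dimensions, we consider compact sets, and we ask which uniformity of attraction forces an equilibrium.

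This question belongs to asymptotic fixed point theory, see the surveys \cite{HaL08,Ste15}. Nussbaum \cite{Nus72} asked whether a continuous self-map of a bounded closed convex set with a compact attractor has a fixed point. Positive answers are known for compact and condensing maps \cite{Nus72,HaL08}, for continuously differentiable maps with a compactness condition on an iterate \cite{MPN08}, and for maps with equicontinuous iterates \cite{JaS78}. Maps with a compact iterate are the subject of \cite{Ste80,Cau17}. Closest to our hypotheses is the condition of Frum-Ketkov \cite{Fru67} that the distance to a compact set contracts in every single step. It excludes the overshoot which stability estimates normally contain.

We use instead two quantities which are routinely estimated for attractors \cite{EFN94,Zel22}: the speed of attraction and the dimension. The speed is measured by the time $T(\delta)$ needed to halve the distance to a compact invariant set $\A$ on scales above $\delta$. \textit{We prove that a Lipschitz system without an equilibrium in $\A$ satisfies}
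\begin{equation}\label{eq:intro}
\big(T(\delta)+1\big)\big(\dim_\delta\A+1\big)\ \geq\ c\log(1/\delta)
\end{equation}
\textit{for some $c>0$ and all small $\delta$}, where $\dim_\delta\A$ is the box-counting dimension at scale $\delta$. Hence a set of finite fractal dimension with $T(\delta)=o(\log(1/\delta))$ contains an equilibrium. For systems which are merely continuous, \textit{we show that every finite-dimensional, uniformly globally exponentially stable compact set contains an equilibrium}. Both results also give periodic responses to periodic disturbances, and the first one yields a criterion in terms of the hitting times of \cite{Mir17}.

Finally, \textit{we construct a globally Lipschitz equation on a Hilbert space with an exponential attractor and no equilibrium}. In this example $T(\delta)=O(\log(1/\delta))$ and the dimension is $5$. Thus \eqref{eq:intro} is sharp up to a constant for sets of finite fractal dimension.

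The idea of testing a fixed point free map by a Borsuk--Ulam theorem on its points of prime period is due to Steinlein \cite{Ste80}, who developed it for maps with a compact iterate. Our result for continuous systems follows this line. For \eqref{eq:intro} we work with approximate periodic orbits of length about $\log(1/\delta)$, and combine the topological argument with random projections of the kind used in embedding theorems for attractors \cite{HuK99}.

\subsection{Notation}

We put $\R_+:=[0,\infty)$ and $u_\pm:=\max\{\pm u,0\}$. For a subset $\A$ of a normed linear space, $\|x\|_\A$ is the distance from $x$ to $\A$, and $B_r(\A):=\{x:\|x\|_\A<r\}$. The class $\mathcal{KL}$ has its usual meaning.

For a nonempty compact $\A$ let $N(\delta)$ be the least number of closed $\delta$-balls with centers in $\A$ which cover $\A$. We write
\[
\dim_\delta\A:=\frac{\log N(\delta)}{\log(1/\delta)},\qquad \dim_F\A:=\limsup_{\delta\to0}\dim_\delta\A ,
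\]
and call $\dim_F\A$ the fractal dimension. The covering dimension is denoted by $\dim\A$.

\section{Preliminaries}

\begin{definition}
A \emph{system} $\Sigma=(X,\Dc,\phi)$ consists of a real normed linear space $X$, a nonempty set $\Dc$ of functions on $\R_+$ which is closed under the shifts $d\mapsto d(t+\cdot)$, and a map $\phi:\R_+\times X\times\Dc\to X$ which is separately continuous in its first two arguments and satisfies
\[
\phi(0,x,d)=x,\qquad \phi(t+h,x,d)=\phi\big(h,\phi(t,x,d),d(t+\cdot)\big).
\]
\end{definition}

Compared with \cite{Mir17}, we have added continuity in $x$. We do not need the axioms of causality and concatenation.

\begin{definition}
A nonempty set $\A\subset X$ is called
\begin{enumerate}[label=(\roman*)]
\item \emph{invariant}, if $\phi(t,\A,d)\subset\A$ for all $t\ge0$ and $d\in\Dc$;
\item \emph{uniformly globally weakly attractive}, if for all $\eps,r>0$ there is a time $\tau(\eps,r)$ such that every trajectory with $\|x\|_\A\le r$ satisfies $\|\phi(t,x,d)\|_\A\le\eps$ for some $t\le\tau(\eps,r)$;
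\item \emph{uniformly globally asymptotically stable (UGAS)}, if $\|\phi(t,x,d)\|_\A\le\beta(\|x\|_\A,t)$ for some $\beta\in\mathcal{KL}$ and all $t,x,d$;
\item \emph{uniformly globally exponentially stable (UGES)}, if (iii) holds with $\beta(r,t)=Ce^{-\alpha t}r$, where $C\geq1$, $\alpha>0$;
\item an \emph{exponential attractor with rate $\alpha>0$}, if it is compact and invariant, $\dim_F\A<\infty$, and for each $r$ there is a $C$ with $\|\phi(t,x,d)\|_\A\le Ce^{-\alpha t}$ whenever $\|x\|_\A\le r$, $t\ge0$, $d\in\Dc$.
\end{enumerate}
\end{definition}

Until the end of Section~\ref{sec:main}, $\A$ is nonempty, compact and invariant, and $R:=1+\operatorname{diam}\A$.

\begin{definition}
For $\delta\in(0,1)$ the \emph{halving time} $T(\delta)\in[0,\infty]$ is the infimum of all $T\geq0$ such that
\[
r\in[\delta,R],\ \ \|x\|_\A\le r,\ \ d\in\Dc,\ \ t\ge T\quad\Rightarrow\quad\|\phi(t,x,d)\|_\A\le r/2 .
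\]
\end{definition}

The function $T$ is nonincreasing. It is finite for UGAS sets and bounded for UGES sets. For an exponential attractor with rate $\alpha$ we have $T(\delta)\le\alpha^{-1}\log(1/\delta)+O(1)$.

\begin{definition}
$\Sigma$ is \emph{Lipschitz near $\A$ with exponent $\lambda>0$}, if there are $M\ge1$ and $\varrho>0$ such that
\begin{equation}\label{eq:Lip}
x,y\in B_\varrho(\A),\ t\ge0,\ d\in\Dc\quad\Rightarrow\quad\|\phi(t,x,d)-\phi(t,y,d)\|\le Me^{\lambda t}\|x-y\| .
\end{equation}
\end{definition}

This holds, for instance, if $\A$ is UGAS and the maps $\phi(t,\cdot,d)$ are Lipschitz on bounded sets, uniformly in $t\in[0,1]$ and $d\in\Dc$.

\begin{definition}
$\A$ has the \emph{periodic response property}, if for every $\theta>0$ and every $\theta$-periodic $d\in\Dc$ there is an $x\in\A$ for which $\phi(\cdot,x,d)$ is $\theta$-periodic.
\end{definition}

\begin{remark}\label{rem:eq}
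This property gives an equilibrium in $\A$ for every constant $d\in\Dc$. Indeed, the sets $\{x\in\A:\phi(2^{-k},x,d)=x\}$ are nonempty, compact and decreasing in $k$. A common point is fixed at all dyadic times, and hence at all times.
\end{remark}

We will use the following classical congruence for the Brouwer degree, see \cite{KrZ84}.

\begin{proposition}\label{prop:degree}
Let $p$ be a prime and let $\Z_p$ act orthogonally on a Euclidean space $V$, with fixed subspace $V_0$. Let $\Omega\subset V$ be open, bounded and invariant under the action. If $\Phi:\overline\Omega\to V$ is continuous, commutes with the action and has no zero on $\partial\Omega$, then
\[
\deg(\Phi,\Omega,0)\equiv\deg(\Phi|_{\overline\Omega\cap V_0},\Omega\cap V_0,0)\pmod p .
\]
\end{proposition}

\section{Existence of equilibria and periodic responses}\label{sec:main}

Our main result says that a periodic response can be absent only if $\A$ attracts slowly or is large.

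\begin{theorem}\label{thm:main}
Let $\A$ be a nonempty compact invariant set of a system $\Sigma$. Let $d\in\Dc$ be $\theta$-periodic, and assume that $\phi(\cdot,x,d)$ is not $\theta$-periodic for any $x\in\A$.
\begin{enumerate}[label=(\roman*)]
\item If $\dim\A<\infty$, then $T(\delta)\to\infty$ as $\delta\to0$.
\item If $\Sigma$ is Lipschitz near $\A$ with exponent $\lambda$, then for all sufficiently small $\delta>0$
\begin{equation}\label{eq:main}
\big(T(\delta)+\theta\big)\big(\dim_\delta\A+1\big)\ \ge\ \frac{\log(1/\delta)}{120\,\lambda}.
\end{equation}
\end{enumerate}
\end{theorem}

Let $P:=\phi(\theta,\cdot,d)$. Then $P^k=\phi(k\theta,\cdot,d)$, and the assumption means that $P$ has no fixed point in $\A$.

For a prime $p$ we index the elements of $X^p$ by $j\in\Z_p$ and use the maximum norm. Put $(\sigma x)_j:=x_{j+1}$ and $\omega:=e^{2\pi\ii/p}$. A map $\psi:X^p\to\Cx^m$ is \emph{equivariant} if $\psi(\sigma x)=\omega\psi(x)$. We study the sets of approximate periodic orbits
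\[
Z(p,\delta):=\Big\{x\in X^p:\ \max_j\|x_{j+1}-P(x_j)\|\le\delta,\ \ \min_j\|x_j\|_\A\le2\delta\Big\}.
\]

Elements of $Z(p,\delta)$ will be produced by pushing an orbit towards a finite-dimensional subspace from time to time. A push may double the distance to $\A$, so the pushes have to be well separated. The first lemma supplies a large symmetric family of such schedules. Its proof is a standard argument for independence complexes, cf.\ \cite{Eng08}.

\begin{lemma}\label{lem:schedule}
Let $m,n\ge1$, let $p>3n(2m+1)$ be a prime, and let $S^{2m+1}$ be the unit sphere of $\Cx^{m+1}$. There is a continuous $w:S^{2m+1}\to[0,1]^p$ such that, for every $e$, we have $w(\omega e)=\sigma w(e)$, $\max_jw_j(e)=1$, and distinct indices in the support of $w(e)$ have cyclic distance at least $n$.
\end{lemma}

\begin{proof}
For $I\subset\Z_p$ let $W(I)$ be the simplicial complex whose faces are the subsets of $I$ with mutual distances at least $n$. We claim that $W(I)$ is $k$-connected if $|I|>3n(k+1)$. For $k=-1$ this means that it is nonempty.

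Let $k\ge0$ and pick $j\in I$. After removing from $I$ all $l\neq j$ at distance less than $n$ from $j$, the complex is a cone with apex $j$. Put the removed indices back one at a time. Adding $l$ attaches a cone along a complex $W(I')$, where $I'$ contains all elements of $I$ at distance at least $n$ from both $j$ and $l$. Thus $|I'|\ge|I|-3n$, and $W(I')$ is $(k-1)$-connected by induction. Attaching a cone along a $(k-1)$-connected subcomplex preserves $k$-connectedness, which proves the claim.

In particular, $W(\Z_p)$ is $2m$-connected. Since $\Z_p$ acts freely on $S^{2m+1}$, a map $S^{2m+1}\to W(\Z_p)$ commuting with the actions can be built cell by cell. To obtain $w$, divide its barycentric coordinates by their maximum.
\end{proof}

Next comes the topological part of the proof, a Borsuk--Ulam theorem for approximate periodic orbits.

\begin{proposition}\label{prop:BU}
Let $\delta\in(0,\frac12]$, $T(\delta)<\infty$ and $n:=2\lfloor T(\delta)/\theta\rfloor+2$. If $m\geq1$ and $p>3n(2m+1)$ is a prime, then every continuous equivariant $\psi:X^p\to\Cx^m$ has a zero in $Z(p,\delta)$.
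\end{proposition}

\begin{proof}
Applying the definition of $T(\delta)$ twice, we get
\begin{equation}\label{eq:quarter}
\|x\|_\A\le R,\ \ k\ge n\quad\Rightarrow\quad\|P^k(x)\|_\A\le\max\{\|x\|_\A/4,\ \delta/2\}.
\end{equation}
Take a finite $\delta/4$-net $\{a_l\}\subset\A$, and let $\Pi(x)$ be the average of the points $a_l$ with weights $(\|x\|_\A+\delta/2-\|x-a_l\|)_+$. At least one weight is positive. Hence $\Pi$ is a continuous map from $X$ to a bounded subset of a finite-dimensional subspace $E$, and
\begin{equation}\label{eq:Pi}
\|\Pi(x)-x\|\le\|x\|_\A+\delta/2,\qquad\|\Pi(x)\|_\A\le R .
\end{equation}

Let $w$ be as in Lemma~\ref{lem:schedule}. For $e\in S^{2m+1}$ and $v\in E^p$ consider the equations
\begin{equation}\label{eq:cyc}
x_{j+1}=(1-w_j(e))P(x_j)+w_j(e)v_j,\qquad j\in\Z_p .
\end{equation}
If $w_j(e)=1$, then $x_{j+1}=v_j$, and the other components follow recursively. The finitely many closed sets $\{w_j=1\}$ cover the sphere. So \eqref{eq:cyc} has a unique solution $x(e,v)$, which is continuous and satisfies $x(\omega e,\sigma v)=\sigma x(e,v)$.

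Give $E$ a Euclidean norm and $E^p$ the Euclidean product norm. Let $B\subset E^p$ be an open ball around $0$ containing $\Pi(X)^p$, and let $\Omega$ be the product of $B$ with the open unit ball of $\Cx^{m+1}$. For $v\in\overline B$, $t\in[0,1]$ and $x=x(e,v)$ set
\[
\Phi(v,te):=\Big(v-t\big(\Pi(P(x_j))\big)_{j\in\Z_p},\ \ t\psi(x),\ \ 0\Big)\in E^p\times\Cx^m\times\Cx .
\]
This map is continuous on $\overline\Omega$ and commutes with the action generated by $(\sigma,\omega)$. It is the identity on the fixed subspace, where $t=0$. If it had no zero on $\partial\Omega$, its degree would be nonzero by Proposition~\ref{prop:degree}. Its image would then contain a neighborhood of $0$, although its last component vanishes. Hence $\Phi$ has a zero on $\partial\Omega$. The first component is nonzero for $v\in\partial B$, so $t=1$ at this zero.

We have found a solution $x$ of \eqref{eq:cyc} with $v_j=\Pi(P(x_j))$ for all $j$ and $\psi(x)=0$. It remains to show that $x\in Z(p,\delta)$.

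For $j$ in the support of $w(e)$ put $r_j:=\|x_{j+1}\|_\A$. Let $j'=j+k$ be the next index in the support, so that $n\le k\le p$. Then $P(x_{j'})=P^k(x_{j+1})$. If $r_j\le R$, then \eqref{eq:quarter} and \eqref{eq:Pi} give
\begin{equation}\label{eq:rec}
r_{j'}\le2\|P(x_{j'})\|_\A+\delta/2\le\max\{r_j/2,\delta\}+\delta/2\le R .
\end{equation}
We have $r_j\le R$ when $w_j(e)=1$, so \eqref{eq:rec} holds all around the cycle. Applied to the largest $r_{j'}$, it shows that all $r_j$ are at most $3\delta/2$. By \eqref{eq:quarter}, $\|P(x_j)\|_\A\le\delta/2$ on the support of $w(e)$, and therefore $\|x_{j+1}-P(x_j)\|\le\delta$ there. Off the support, $x_{j+1}=P(x_j)$.
\end{proof}

The metric part of the proof goes in the opposite direction.

\begin{lemma}\label{lem:random}
Under the assumptions of Theorem~\ref{thm:main}(ii) the following holds for all sufficiently small $\delta$. If $p\le\log(1/\delta)/(2\lambda\theta)$ is a prime and $2\dim_\delta\A+1\le m\le p$, then some continuous equivariant $\psi:X^p\to\Cx^m$ has no zero in $Z(p,\delta)$.
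\end{lemma}

\begin{proof}
Fix a $\delta$-net of $\A$ with $N(\delta)$ points. For a net point $a$ and $j\in\Z_p$ define $o\in X^p$ by $o_{j+k}:=P^k(a)$, $0\le k<p$. Let $\mathcal O$ be the set of these at most $pN(\delta)$ sequences.

We first show that $Z(p,\delta)$ lies within $\eps:=M(p+3)\sqrt\delta$ of $\mathcal O$. For small $\delta$ we have $\eps+3\delta<\varrho$. Given $x\in Z(p,\delta)$, choose $j$ and a net point $a$ with $\|x_j-a\|\le3\delta$, and write
\[
x_{j+k}-P^k(a)=P^k(x_j)-P^k(a)+\sum_{l=1}^k\Big(P^{k-l}(x_{j+l})-P^{k-l}\big(P(x_{j+l-1})\big)\Big).
\]
Since $e^{\lambda\theta p}\le\delta^{-1/2}$, induction on $k<p$ and \eqref{eq:Lip} give $\|x_{j+k}-P^k(a)\|\le M(k+3)\sqrt\delta\le\eps$. Here the induction hypothesis keeps the arguments of the terms with $l<k$ in $B_\varrho(\A)$.

As $P$ has no fixed point in the compact set $\A$, the Hahn--Banach theorem gives a bounded linear $\Lambda:X\to\R^q$ with $|\Lambda(P(a)-a)|\ge1$ for all $a\in\A$. It does not depend on $\delta$. The Fourier coefficients
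\[
\hat x_k:=\sum_{j\in\Z_p}\omega^{-kj}\Lambda x_j\in\Cx^q,\qquad k=1,\dots,p-1,
\]
are multiplied by $\omega^k$ when $x$ is replaced by $\sigma x$. Let $k'\in\{1,\dots,p-1\}$ be the inverse of $k$ modulo $p$, and apply the $k'$-Lipschitz map $z\mapsto|z|e^{\ii k'\arg z}$ to each component of $\hat x_k$. This produces an equivariant map $\Xi:X^p\to\Cx^{q(p-1)}$. By Parseval's identity, $\Xi$ has Lipschitz constant at most $p^2\|\Lambda\|$, and
\[
|\Xi(x)|^2=p\sum_j\Big|\Lambda x_j-\frac1p\sum_l\Lambda x_l\Big|^2 .
\]
In particular, $|\Xi(o)|^2\ge p/2\geq1$ for $o\in\mathcal O$.

Put $\psi:=G\,\Xi$, where $G$ is an $m\times q(p-1)$ matrix with independent entries, uniformly distributed in the complex unit disc. Then $\|G\|\le\sqrt q\,p$. If $\psi$ has a zero in $Z(p,\delta)$, then $|\psi(o)|\le s:=\sqrt q\,p^3\|\Lambda\|\eps$ for some $o\in\mathcal O$.

Each $\Xi(o)$ has a component of modulus at least $(qp)^{-1/2}$. Conditioning on the other columns of $G$, we see that $|\psi(o)|\le s$ has probability at most $(qps^2)^m$. Since $p=O(\log(1/\delta))$, we have $qps^2\le\sqrt\delta$ for small $\delta$. The probability that $|\psi(o)|\le s$ for some $o\in\mathcal O$ is therefore at most $pN(\delta)\delta^{m/2}\le p\sqrt\delta<1$.
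\end{proof}

We now combine the two parts.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Suppose that $T$ is bounded. Fix $m$ with $2m>\dim\A$, and a prime $p$ to which Proposition~\ref{prop:BU} applies for all $\delta\le\frac12$. The set
\[
Z_0:=\{x\in\A^p:\ x_{j+1}=P(x_j)\text{ for all }j\}
\]
is compact and homeomorphic to a subset of $\A$. The action of $\Z_p$ on it is free, because $p$ is prime and $P$ has no fixed point in $\A$. Hence $(Z_0\times\Cx^m)/\Z_p$ is a vector bundle of real rank $2m$ over the compact metric space $Z_0/\Z_p$, whose dimension is less than $2m$. Such a bundle has a nowhere vanishing section, that is, there is a continuous equivariant $\psi:Z_0\to\Cx^m\setminus\{0\}$.

Extend $\psi$ to $X^p$ by Tietze's theorem and replace it by the equivariant map $\frac1p\sum_j\omega^{-j}\psi\circ\sigma^j$. By Proposition~\ref{prop:BU}, $\psi$ has a zero in $Z(p,1/k)$ for each $k\ge2$. Along a subsequence, one component of these zeros converges to a point of $\A$. By continuity of $P$, the zeros then converge to a point of $Z_0$, a contradiction.

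(ii) Let $\delta$ be small. We may assume that $T(\delta)<\infty$. Put $\ell:=\log(1/\delta)/(\lambda\theta)$ and $m:=\lceil2\dim_\delta\A\rceil+1$. By Bertrand's postulate there is a prime $p\in[\ell/4,\ell/2]$. With $n$ as in Proposition~\ref{prop:BU}, we have $p\le3n(2m+1)$. This is trivial if $m>p$, and otherwise it follows from Proposition~\ref{prop:BU} and Lemma~\ref{lem:random}. Consequently
\[
\frac{\log(1/\delta)}{4\lambda\theta}\le3\cdot\frac{2(T(\delta)+\theta)}{\theta}\cdot5(\dim_\delta\A+1),
\]
which is \eqref{eq:main}.
\end{proof}

\subsection{Criteria in terms of decay rates}

\begin{corollary}\label{cor:rates}
A nonempty compact invariant set $\A$ has the periodic response property, and thus contains an equilibrium for each constant disturbance, in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $\dim\A<\infty$ and $T$ is bounded, as it is when $\A$ is UGES.
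\item $\Sigma$ is Lipschitz near $\A$, the set $\A$ is UGES, and $\log N(\delta)=o(\log^2(1/\delta))$.
\item $\Sigma$ is Lipschitz near $\A$, $\dim_F\A<\infty$, and $T(\delta)=o(\log(1/\delta))$.
\item $\Sigma$ is Lipschitz near $\A$ with exponent $\lambda$, and $\A$ is an exponential attractor with rate $\alpha>120\lambda(\dim_F\A+1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Case (i) follows from Theorem~\ref{thm:main}(i). In the other cases \eqref{eq:main} fails for small $\delta$, whatever $\theta$ is.
\end{proof}

\begin{remark}
Item (i) contains the theorem of \cite{BLS66} for forward complete, locally Lipschitz differential equations on $\R^n$. If such an equation has a compact global weak attractor, then \cite[Corollary 5.6 and the proof of Proposition 3.5]{Mir17} provide a bounded invariant set which absorbs each bounded set in finite time. Its closure has bounded halving time. So an equilibrium exists, and it must lie in the weak attractor.
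\end{remark}

\subsection{Uniformly weakly attractive sets}

A sufficient condition can also be stated with hitting times in place of the halving time.

\begin{corollary}\label{cor:weak}
Let $\A$ be compact, invariant and uniformly globally weakly attractive. Assume that $\dim_F\A<\infty$ and that $\Sigma$ is Lipschitz near $\A$. If $\tau(r/2,r)=o\big(\sqrt{\log(1/r)}\big)$ as $r\to0$, then $\A$ has the periodic response property.
\end{corollary}

\begin{proof}
Fix $\eps\in(0,\frac1{4\lambda})$. Let $j$ be large and $\|x\|_\A\le2^{-j}$. By the cocycle property there are times $0=t_j\le t_{j+1}\le\dots$ with $t_{k+1}-t_k\le\eps\sqrt k$ and $\|\phi(t_k,x,d)\|_\A\le2^{-k}$. By \eqref{eq:Lip} and invariance,
\[
\|\phi(t,x,d)\|_\A\le c_k:=Me^{\sqrt k/4}\,2^{-k},\qquad t\in[t_k,t_{k+1}].
\]
If the times $t_k$ have a finite limit, the trajectory lies in $\A$ from then on. The sequence $c_k$ decreases. For $k=j+\lceil\sqrt j\rceil$ and large $j$ we have $c_k\le2^{-j-2}$ and $t_k\le2\eps j$. Hence there is a $j_0$ such that
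\[
j\ge j_0,\ \ \|x\|_\A\le2^{-j},\ \ t\ge2\eps j\quad\Rightarrow\quad\|\phi(t,x,d)\|_\A\le2^{-j-2}.
\]
Trajectories with $\|x\|_\A\le R$ come within $2^{-j_0}$ of $\A$ by the time $\tau(2^{-j_0},R)$. It follows that $T(\delta)\le2\eps\log_2(1/\delta)+O(1)$. As $\eps$ is arbitrarily small, Corollary~\ref{cor:rates}(iii) applies.
\end{proof}

\section{Exponential attractivity vs exponential stability}

In this section we show that $o$ cannot be replaced by $O$ in Corollary~\ref{cor:rates}(iii), and that some restriction on the rate is necessary in Corollary~\ref{cor:rates}(iv).

\begin{theorem}\label{thm:example}
There are a separable Hilbert space $X$, a globally Lipschitz map $f:X\to X$ without zeros, and a compact subset $\A$ of a five-dimensional subspace such that $\A$ is invariant for $\dot x=f(x)$ and
\begin{equation}\label{eq:expattr}
\|\phi(t,x)\|_\A\le Ce^{-\alpha t}\big(1+\|x\|_\A\big),\qquad x\in X,\ t\ge0,
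\end{equation}
for some $C\geq1$ and $\alpha>0$. The set $\A$ is a UGAS exponential attractor, and $T(\delta)=O(\log(1/\delta))$.
\end{theorem}

The system has three parts. A three-dimensional plant has no equilibrium in a certain invariant set $Y$, and one pulse pushes it into $Y$. The pulse comes from a planar system, which an input of amplitude $r$ can excite within time $O(\log(1/r))$. This input is generated by an infinite-dimensional clock which cannot stop, and whose amplitude follows the distance of the plant from $Y$.

We call a vector field $f_0$ on a closed convex subset $D$ of a Hilbert space \emph{inward}, if each $f_0(x)$ lies in the closed cone generated by $D-x$.

\begin{lemma}\label{lem:ext}
Let $f_0$ be Lipschitz and inward on $D$, and let $Q$ be the nearest point projection onto $D$. Then $f(x):=f_0(Qx)+Qx-x$ is a globally Lipschitz extension of $f_0$, whose flow satisfies $\|\phi(t,x)\|_D\le e^{-t}\|x\|_D$. In particular, $D$ is invariant.
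\end{lemma}

\begin{proof}
The map $Q$ is nonexpansive. The gradient of $\frac12\|x\|_D^2$ is $x-Qx$, and $\langle x-Qx,f_0(Qx)\rangle\le0$.
\end{proof}

\subsection{The plant}

The next construction is modeled on Kinoshita's contractible continuum without the fixed point property \cite{Kin53}. Let $K:=\{y=(h,z)\in\R\times\Cx:\ 0\le h\le3,\ |z|\le1\}$.

\begin{lemma}\label{lem:plant}
There are an inward Lipschitz field $F$ on $K$ and a compact set $Y\subset K$, containing all points with $h\le1$ or $z=0$, such that $F$ has no zero in $Y$, and $Y$ is invariant for
\begin{equation}\label{eq:plant}
\dot y=\eps F(y)-k(t)\,(h,0)
\end{equation}
for every $\eps>0$ and every continuous $k\ge0$.
\end{lemma}

\begin{proof}
Put $\chi(z):=(1-2|z|)_+$ and $V(z):=\big(1-|z|+\ii(2|z|-1)_+\big)z$, and define
\[
F(h,z):=\Big((3-h)\big[(h-1)_++\chi(z)(\operatorname{Re}z)_+\big],\ \ (h-2)V(z)+\chi(z)\Big).
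\]
This field is Lipschitz and inward. For $|z|<1$ let
\[
\beta(z):=\operatorname{Re}\big(ze^{-\ii\Theta(|z|)}\big),\qquad\Theta(r):=\int_0^r\frac{(2t-1)_+}{t(1-t)}\,dt .
\]
The set $S:=\{|z|<1:\beta(z)\ge0\}\cup\{|z|=1\}$ is a spiral band together with its limit circle. It is compact. We put $Y:=\{(h,z)\in K:\ h\le1\text{ or }z\in S\}$.

Along solutions of \eqref{eq:plant}, the circle $|z|=1$ and its interior are invariant. Since $\Theta(|z|)=0$ on the support of $\chi$, in the interior we have
\[
\dot\beta=\eps\big((h-2)(1-|z|)\beta+\chi(z)\big).
\]
So $z$ cannot leave $S$. If $y(0)\in Y$ and $z(t)\notin S$, then $z\notin S$ on $[0,t]$ and $h(0)\le1$. On this interval $\chi(z)(\operatorname{Re}z)_+=0$, so $\dot h\le2\eps(h-1)_+$ and $h(t)\le1$. Thus $Y$ is invariant.

Suppose that $F(h,z)=0$. If $|z|\ge\frac12$, the second component forces $h=2$, and then the first one is positive. Hence $|z|<\frac12$ and $(2-h)(1-|z|)z=\chi(z)>0$. If $h<2$, then $z>0$, and the first component is again positive. So $h>2$ and $z<0$, which means that $(h,z)\notin Y$.
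\end{proof}

\subsection{The clock}

Lipschitz maps without approximate fixed points can be obtained by moving along a bounded curve of infinite length, see Lin and Sternfeld \cite{LiS85}. We need a vector field of this type with a prescribed scalar output.

\begin{lemma}\label{lem:clock}
There are a bounded closed convex set $\mathcal C\ni0$ in a separable Hilbert space, an inward Lipschitz field $g$ on $\mathcal C$, a Lipschitz function $c:\mathcal C\to[-1,1]$ and $T_0>0$ with the following property. For every solution of $\dot a=g(a)$ there is a $t'\in[0,T_0]$ with
\[
c\big(a(t'+t)\big)=-\sin t,\qquad t\in[0,2\pi].
\]
In particular, $g$ has no zero.
\end{lemma}

\begin{proof}
\emph{Coordinates.} Consider $H:=L^2([-1,1],\Cx)$, with normalized measure, as a real Hilbert space. Let $\one$ be the constant function and $(J\zeta)(s):=\ii s\zeta(s)$. For $\kappa>0$ define
\[
\Psi(q):=e^{\kappa\tau J}(\one+\kappa v),\qquad q=(\tau,v)\in\R\times(J\one)^\perp .
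\]
For $\kappa=1$ this is a smooth bi-Lipschitz diffeomorphism near $q=0$, by the inverse function theorem. Translations of $\tau$ correspond to isometries of $H$, and $\langle e^{tJ}\one,\one\rangle=\frac{\sin t}t$ stays away from $1$ when $t$ stays away from $0$. Hence we can fix small $\kappa,\varsigma>0$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\Psi$ maps the tube $\{\|v\|<2\}$ diffeomorphically onto an open subset of $\{\|\zeta\|<2\}$. On the tube, $D\Psi$ is bounded and Lipschitz, and $\|\Psi(q)-\Psi(q')\|\ge\varsigma\min\{1,\|q-q'\|\}$. For $\|v\|\le1$, the image of the $\frac12$-ball around $q$ contains the $\varsigma$-ball around $\Psi(q)$.
\item The field $V_0(\zeta):=\one-\zeta$, which in these coordinates equals $-q+O(\kappa\|q\|^2)$, satisfies $\frac d{dt}\|q\|^2\le-\|q\|^2$ for $\|q\|\le1$.
\end{enumerate}
Let $\Gamma:=\R_+\times\{0\}$, and identify $U:=\{q:\|q\|_\Gamma\le1\}$ with its image. A condition on $q$ will always include that $\zeta\in U$. By (a), bounded Lipschitz functions and vector fields on $U$ remain so under this identification, and they extend to $H$ by Kirszbraun's theorem.

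\emph{The field.} On $U$ put $V_-(q):=(-\min\{\tau,1\},-v)$ and $V_+(q):=(1,-v)$. Extend both to Lipschitz fields which vanish for $\|\zeta\|\geq3$. Let
\[
\mathcal C:=\{a=(\eta,\zeta)\in\R\times H:\ 0\le\eta\le9,\ \|\zeta\|\le3\},
\]
and let $c:\mathcal C\to[-1,1]$ be Lipschitz with $c=\sin\tau$ for $\zeta\in U$. By (a) there is a Lipschitz $G:\mathcal C\to[-1,1]$ with
\begin{align*}
G&=1&&\text{on }S_1:=\{\|q\|\le\tfrac12\}\cup\{\|q\|_\Gamma\le\tfrac12,\ \eta\ge4\},\\
G&=-1&&\text{outside }\{\|q\|<1\}\cup\{\|q\|_\Gamma<1,\ \eta>3\}.
\end{align*}
The field $g$ is given by $\dot\eta=\min\{\max\{G,-\eta\},9-\eta\}$ and
\[
\dot\zeta=V_0\ \text{ for }\eta\le1,\qquad\dot\zeta=V_-\ \text{ for }2\le\eta\le7,\qquad\dot\zeta=V_+\ \text{ for }\eta\ge8,
\]
with linear interpolation in $\eta$ in between. It is Lipschitz and inward, and $|\dot\eta|\le1$. While $\eta\le7$, the set $\{\|q\|\le1\}$ is invariant, and $\|q\|$ decays in it at least as $e^{-t/2}$. While $\eta\ge2$, the set $U$ is invariant, and $\|q\|_\Gamma$ decays in it at least as $e^{-t}$.

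\emph{The solutions.} By the last two facts, $S_1$ is invariant. After time $8$ in $S_1$ we have $\eta\ge8$, and $\dot\tau=1$ from then on. The same facts show that a solution starting in
\[
S_2:=\{\|q\|\le1\}\cup\{\|q\|_\Gamma\le1,\ \eta\ge5\}
\]
reaches $S_1$ within time $2$. Indeed, if initially $\eta<5$, then $\eta\le7$ for two time units, and otherwise $\eta\ge4$ for one time unit. Let $t_*\in[0,\infty]$ be the first time at which a given solution is in $S_2$. We have shown that $\dot\tau=1$ on $[t_*+10,\infty)$.

If $\eta(t)\le3$ for some $t<t_*$, then $G=-1$ on $[t,t_*)$. On this interval $\eta\le1$ after two time units, and then $\dot\zeta=\one-\zeta$. Since $\{\|q\|\le1\}$ is a neighborhood of $\one$, this gives $t_*\le t+T_1$ with a constant $T_1$.

Hence $\eta>3$ on $[0,t_*-T_1)$. On this interval $U$ is invariant and $\dot\eta=-1$ outside $U$. So for $6\le t<t_*-T_1$ we have $\zeta\in U$, $\eta<5$ and $\dot\zeta=V_-$. A point of $U$ with $\tau\le1$ has $\|q\|\le\sqrt2$, and $V_-$ takes it to $\{\|q\|\le1\}$ within time $1$. Therefore $\tau>1$ and $\dot\tau=-1$ on $[6,t_*-T_1-1)$.

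On each of the two intervals found, $c(a(t))=\sin(t+\mathrm{const})$. We use $[6,6+4\pi]$ if $t_*\ge T_1+8+4\pi$, and $[t_*+10,\infty)$ otherwise. The claim follows with $T_0:=T_1+18+6\pi$.
\end{proof}

\subsection{The interconnection}

Put $T_2:=600(T_0+2\pi)$ and $\mu:=1/(6T_2)$. Choose $\eps>0$ so that $\eps F$ is $\mu$-Lipschitz and bounded by $1$. Let
\[
\Delta:=\{(s,b):0\le b\le s\le1\},\qquad\widehat{\mathcal C}:=\{(r,ra):0\le r\le1,\ a\in\mathcal C\}.
\]
The set $D:=K\times\Delta\times\widehat{\mathcal C}$ is bounded, closed and convex in $X:=\R^5\times\R^2\times H$. For $(y,s,b,r,\xi)\in D$ consider
\begin{subequations}\label{eq:sys}
\begin{align}
\dot y&=\eps F(y)-60s\,(h,0),\\
\dot s&=s(1-s)-2b+u_+(1-s),\\
\dot b&=b(2-s)-3b^2/s+\big((s-\tfrac12)_++u_-\big)(s-b),\\
\dot r&=\mu(\rho-r),\\
\dot\xi&=\nu(r)\,r\,g(\xi/r)+\mu\Big(\frac{\rho\,\xi}{\max\{r,\rho/4\}}-\xi\Big),
\end{align}
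\end{subequations}
where
\[
\rho:=\|y\|_Y\in[0,1],\qquad u:=r\,c(\xi/r),\qquad\nu(r):=\frac1{400(1-\log r)} .
\]

The terms $b^2/s$, $r\,c(\xi/r)$, $r\,g(\xi/r)$ and $\rho\xi/\max\{r,\rho/4\}$ are set to $0$ where their denominators vanish. Each of them is positively homogeneous of degree one on a convex cone and Lipschitz on the unit vectors of this cone, hence Lipschitz. Since $\nu(r)$ and $r\nu'(r)$ are bounded, the right-hand side $f_0$ of \eqref{eq:sys} is Lipschitz on $D$.

It is also inward. On the edges of $\Delta$ we have $\dot b\ge0$ for $b=0$, $\dot s\le0$ for $s=1$, and $\dot s-\dot b=u_+(1-s)\ge0$ for $b=s$. The vector $(\dot r,\dot\xi)$ is the sum of the inward vector $(0,\nu(r)rg(\xi/r))$ and of $\mu\big((\rho,\rho a')-(r,\xi)\big)$, where $a'=\xi/\max\{r,\rho/4\}\in\mathcal C$.

We record three properties of solutions in $D$. First, if $s>0$ and $u\le0$, then $\vartheta:=b/s$ satisfies
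\begin{equation}\label{eq:angle}
\dot\vartheta=\big(\vartheta+(s-\tfrac12)_++u_-\big)(1-\vartheta),\qquad\dot s=s(1-s-2\vartheta).
\end{equation}
Second, compare $y$ with the solution of \eqref{eq:plant}, with $k=60s$, which starts at time $t'$ from a nearest point of $Y$. By Lemma~\ref{lem:plant},
\begin{equation}\label{eq:rho}
\rho(t)\le e^{\mu(t-t')}\rho(t'),\qquad t\ge t'\geq0.
\end{equation}
Third, for $t\ge t_0:=1/\mu$ this gives
\begin{equation}\label{eq:r}
r(t)\ge\mu\int_{t-t_0}^te^{-\mu(t-t')}\rho(t')\,dt'\ge\frac{1-e^{-2}}2\,\rho(t)\ge\frac{\rho(t)}4 .
\end{equation}

\begin{lemma}\label{lem:pulse}
If $r(t_0)>0$ and $\ell:=1-\log r(t_0)$, then $\rho(t)=0$ for all $t\ge t_0+T_2\ell$.
\end{lemma}

\begin{proof}
Note that $\ell\geq1$. By \eqref{eq:r}, for $t\ge t_0$ we have $|\dot r|\le3\mu r$, and $a:=\xi/r$ solves $\dot a=\nu(r)g(a)$. On $I:=[t_0,t_0+T_2\ell]$ the quantity $1-\log r$ thus stays in $[\ell/2,3\ell/2]$, so that
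\[
r\ge e^{-2\ell},\qquad\frac1{600\ell}\le\nu(r)\le\frac1{200\ell}.
\]
In particular, $\int_I\nu(r)\,dt\ge T_0+2\pi$. By Lemma~\ref{lem:clock}, on some subinterval of $I$ we have $u=-r\sin\varphi$, where $\varphi$ runs from $0$ to $2\pi$ with $\dot\varphi=\nu(r)$. Let $t_1$ and $t_2$ be the times at which $\varphi=\pi/2$ and $\varphi=\pi$. Each quarter of the cycle lasts longer than $300\ell$.

We claim that $s(t_2)\le e^{-100\ell}$. We have $u\le0$ on $[t_1-1,t_2]$, so $s$ is either identically zero or positive there. In the second case we use \eqref{eq:angle}. Since $u_-\ge\frac12e^{-2\ell}$ on $[t_1-1,t_1]$,
\[
\vartheta(t_1)\ge1-\exp\big(-\tfrac12e^{-2\ell}\big)\ge e^{-4\ell}.
\]
Now $\dot\vartheta\ge\vartheta(1-\vartheta)$ gives $\vartheta\ge\frac34$ on $[t_1+6\ell,t_2]$. There $\dot s\le-s/2$, and the claim follows.

On $[t_2,t_2+31\ell]\subset I$ we have $u\ge0$. On $[t_2+1,t_2+2]$, moreover, $u\ge e^{-2\ell}/(1000\ell)\ge e^{-9\ell}$. Suppose that $s\le\frac12$ on $[t_2,t_2+30\ell]$. On this interval $\dot b\le2b$, so $b\le e^{-40\ell}$, and $\dot s\ge s/2-2b+u/2$. Variation of constants yields
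\[
s(t_2+30\ell)\ge\tfrac12e^{-9\ell}e^{15\ell-1}-4e^{15\ell}e^{-40\ell}>1,
\]
which is impossible.

So $s(t_3)=\frac12$ for some $t_3\in[t_2,t_2+30\ell]$. As $\dot s\ge-2s$, on $[t_3,t_3+1]$ we have $s\ge\frac1{15}$ and $\dot h\le1-4h$. Hence $h(t_3+1)\le\frac14+3e^{-4}<1$. Thus $y(t_3+1)\in Y$, and $Y$ is invariant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $f$ be the extension of $f_0$ from Lemma~\ref{lem:ext}, with Lipschitz constant $L$, and let $\A:=Y\times\Delta\times\{0\}$. This set is compact, lies in $\R^5\times\{0\}$ and is invariant.

By Lemma~\ref{lem:ext}, a zero of $f$ would lie in $D$, and it would satisfy $r=\rho$. If $r>0$, then $\dot\xi=\nu(r)rg(\xi/r)\ne0$. If $r=0$, then $u=0$ and $y\in Y$. For $s>0$, equation \eqref{eq:angle} gives $\dot\vartheta=0$ only if $\vartheta=1$, or if $\vartheta=0$ and $s\le\frac12$. In both cases $\dot s\ne0$. For $s=0$ we have $\dot y=\eps F(y)\ne0$. So $f$ has no zero.

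Consider a solution in $D$ with $\rho(t)>0$ at some $t>t_0$. By \eqref{eq:rho} and \eqref{eq:r}, $r(t_0)>0$. Lemma~\ref{lem:pulse} gives $t-t_0<T_2\ell$, that is, $r(t_0)<e^{1-6\mu(t-t_0)}$. Using \eqref{eq:rho} and \eqref{eq:r} again, we obtain $\rho(t)\le4e^{1-5\mu(t-t_0)}$. The equation for $r$ and the boundedness of $\mathcal C$ now give a constant $C_0$ with
\[
\|\phi(t,x)\|_\A\le C_0e^{-\mu t},\qquad x\in D,\ t\geq0 .
\]

For arbitrary $x\in X$ write $t=t'+t''$ with $t'':=t/(2L+2)$. Compare the solution with the one starting from $Q\phi(t',x)\in D$. By Lemma~\ref{lem:ext},
\[
\|\phi(t,x)\|_\A\le e^{Lt''}e^{-t'}\|x\|_D+C_0e^{-\mu t''}\le e^{-t/2}\|x\|_\A+C_0e^{-\mu t/(2L+2)} .
\]
This proves \eqref{eq:expattr}, and with it the bound on $T(\delta)$.

Invariance also gives $\|\phi(t,x)\|_\A\le e^{Lt}\|x\|_\A$. A weighted geometric mean of this bound and \eqref{eq:expattr}, with $\gamma:=\alpha/(2\alpha+2L)$, is
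\begin{equation}\label{eq:holder}
\|\phi(t,x)\|_\A\le Ce^{-\alpha t/2}\,\|x\|_\A^\gamma\,\big(1+\|x\|_\A\big)^{1-\gamma}.
\end{equation}
Hence $\A$ is UGAS.
\end{proof}

\begin{remark}
By Corollary~\ref{cor:rates}(i), estimate \eqref{eq:holder} with $\gamma=1$ would force an equilibrium. Note also that fixed points of $\phi(\theta,\cdot)$ lie in $\A$, so by the argument of Remark~\ref{rem:eq} some map $\phi(2^{-k},\cdot):D\to D$ has none. Thus the question of \cite{Nus72} has a negative answer even for Lipschitz maps with an exponential attractor.
\end{remark}

\section{Conclusions}

For a compact invariant set of finite dimension, a bound on the speed of attraction can replace compactness and smoothness of the transition maps in the existence theory for equilibria and periodic responses. Bounded halving time suffices for continuous systems. For Lipschitz systems and sets of finite fractal dimension, the threshold is exactly of order $\log(1/\delta)$.

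We have not optimized the constant in \eqref{eq:main}, and we have shown its order to be sharp only for sets of finite fractal dimension. We do not know whether the square root in Corollary~\ref{cor:weak} can be removed.

\end{document}
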